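# Least Squares Matching of Two or More Points by Compact Groups: When Steepest Descent Succeeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a compact connected Lie group act orthogonally on a Euclidean space. We seek the group element which carries one ordered set of $p$ points closest to another in the least squares sense. For every $p\ge 2$ we determine all actions for which, whatever the data, each local minimum is global. These are exactly the actions for which steepest descent finds a best match for all data from almost every starting point. When $p\ge5$, the group must have the same orbits on $p$-tuples as a product of groups $SO(n)$, $U(n)$, $Sp(n)$ acting on copies of their defining representations. When $2\le p\le4$ there is a short list of further cases, including $G_2$ and $Spin(9)$ with three points and $Spin(7)$ with four. These three cases are not taut, so perfect Morse theory does not explain why they have no false minima.

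## INTRODUCTION

This paper concerns the functions

$$\eta(g)=\sum_{i=1}^p\|gx_i-y_i\|^2,$$

where $g$ ranges over a compact connected Lie group $G$ acting orthogonally on a Euclidean space $V$. Minimizing $\eta$ is the compact case of Matching Problem A of Brockett [1], who proposed to solve it by steepest descent. Put $M=\sum y_ix_i^T$, and let $\operatorname{pr}$ be the orthogonal projection of matrices onto the Lie algebra $\mathfrak g$, as it acts on $V$. The descent equation is

$$\dot g=\operatorname{pr}(Mg^T)\,g. \tag{1}$$

Brockett showed that for the rotation group and generic data this equation has only one stable equilibrium. He also noted that in general the limit need not be a global minimum. We call a local minimum which is not global a *trap*.

**Classification Problem.** For which $G$, $V$, and $p$ does $\eta$ have no traps for any choice of the data?

We solve this problem for all $p\ge2$. Vectors fixed by $G$ only add a constant to $\eta$, so we assume that $V$ contains no nonzero ones. We write $kW$ for the sum of $k$ copies of $W$. The vector and half-spin representations of $Spin(8)$ are $\mathbb R^8_0$ and $\mathbb R^8_\pm$.

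| Row | Group | Space |
|---|---|---|
| 1 | $SO(n)$, $U(n)$, $Sp(n)$ | $k\mathbb R^n$, $k\mathbb C^n$, $k\mathbb H^n$ respectively, any $k$ |
| 2 | $Spin(7)$ | $4\mathbb R^8$ |
| 3 | $G_2$ | $3\mathbb R^7$ |
| 4 | $Spin(9)$ | $2\mathbb R^{16}$ or $3\mathbb R^{16}$ |
| 5 | $Spin(7)$ | $2\mathbb R^7\oplus2\mathbb R^8$ |
| 6 | $Spin(8)$ | $2\mathbb R^8_0\oplus2\mathbb R^8_+$ |
| 7 | $Sp(n)\times U(1)$ or $Sp(n)\times Sp(1)$, $n\ge2$ | $2\mathbb H^n$ |
| 8 | $Sp(n)\times Sp(1)$, $n\ge1$ | $2\mathbb H^n\oplus k\mathbb H$, $k\ge1$ |
| 9 | $Sp(n)\times Sp(m)\times Sp(1)$, $n,m\ge1$ | $2\mathbb H^n\oplus2\mathbb H^m$ |

In rows 7–9 the last factor acts on every summand by $x\mapsto x\bar q$. The other factors act on the left on $\mathbb H^n$ and $\mathbb H^m$ respectively.

**Theorem 1.** *Let $G$ be compact and connected, acting orthogonally on $V$ without nonzero fixed vectors, and let $p\ge2$. Then $\eta$ has no traps for any data if and only if the orbits of $G$ in $V^p$ are those of a product $G_1\times\cdots\times G_s$, acting factor by factor on an orthogonal sum $V^p=U_1\oplus\cdots\oplus U_s$, with each $(G_j,U_j)$ in the table.*

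*In that case, for all data, the solution of (1) converges to a global minimum from almost every initial condition. Otherwise there is a nonempty open set of data for which it fails to do so from a nonempty open set of initial conditions.*

Let $W_1,\dots,W_r$ be the inequivalent irreducible constituents of $V$. Each has the form $\mathbb K_i^{n_i}$, where $\mathbb K_i=\mathbb R$, $\mathbb C$, or $\mathbb H$ is its commuting algebra. Let $\hat G$ be the product of the corresponding groups $SO(n_i)$, $U(n_i)$, $Sp(n_i)$. It acts on $V$ and contains the image of $G$.

**Theorem 2.** *Let $G$ and $V$ be as in Theorem 1.*

*(a) For $p\ge5$ there are no traps if and only if $G$ and $\hat G$ have the same orbits in $V^p$. There are no traps for any $p$ if and only if the image of $G$ is $\hat G$.*

*(b) If $V$ is irreducible, there are no traps for $p=2$ if and only if $G$ is transitive on the unit sphere. For the transitive groups, the largest $p$ without traps is as follows.*

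| Image of $G$ | Largest $p$ |
|---|---|
| $SO(n)$, $U(n)$, $Sp(n)$ | unbounded |
| $SU(n)$, $n\ge3$ | $n-1$ |
| $Spin(7)$ on $\mathbb R^8$ | 4 |
| $G_2$ on $\mathbb R^7$, $Spin(9)$ on $\mathbb R^{16}$ | 3 |
| $Sp(n)U(1)$, $Sp(n)Sp(1)$, $n\ge2$ | 2 |

Row 1 is classical; see Frankel [2] and Theorem 3 of [1]. Traps have been found in particular cases in quantum control, for $SU(n)$ in [3] and for related functions on higher representations in [4].

The closest general results concern *taut* representations, for which every nondegenerate height function on every orbit is a perfect Morse function. A taut representation has no traps. Bott and Samelson [5] proved that the isotropy representations of symmetric spaces are taut. Gorodski and Thorbergsson [6] classified the irreducible taut representations, and Gorodski [7] classified the reducible ones of simple groups.

Tautness constrains the critical points of every index, and so its failure does not produce a trap. In fact the two classifications differ. Rows 2, 3, 5 and the case $3\mathbb R^{16}$ are absent from Gorodski's list, and we prove that they have no traps. Our necessity proof uses only local minima and allows any number of simple and abelian factors.

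The main obstruction is easy to describe. A function on $G$ which changes sign under $g\mapsto g^{-1}$ has zero Hessian at the identity. If it is stationary there without being constant, a small perturbation creates a trap.

EXAMPLE. Let the circle act on $\mathbb C\oplus\mathbb C$ with weights 1 and 2. Among the functions to be maximized is $2\sin t-\sin2t+\epsilon\cos t$. For small $\epsilon>0$ it has a local maximum of height $\epsilon$ at $t=0$, while its value at $\pi/2$ is 2.

With two points available, this observation forces $G$ to be transitive on a product of spheres. In the opposite direction, we handle the exceptional groups by converting the second-order condition into an inequality valid on the whole group. We do not classify the case $p=1$, which includes the action on symmetric matrices used for sorting in [1]. Nor do we treat noncompact groups or weights which are not invariant.

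## OPTIMALITY CONDITIONS AND THE DESCENT EQUATION

Put $U=V^p$. Minimizing $\eta$ is the same as maximizing

$$f(g)=\langle gx,y\rangle,\qquad x,y\in U.$$

We call any orthogonal representation $U$ of $G$ *trap-free* if all local maxima of all these functions are global. The map $g\mapsto gx$ is open onto the orbit $Gx$, so one may equally consider $\langle\cdot,y\rangle$ on $Gx$. In particular, the property depends only on the orbits.

Replacing $x$ by $gx$ moves any given point $g$ to the identity $I$. The identity is stationary exactly when $y\perp\mathfrak gx$. The second derivative of $f(e^{t\xi})$ at $t=0$ is $-h_{x,y}(\xi)$, where

$$h_{x,y}(\xi)=\langle\xi x,\xi y\rangle .$$

Call $(x,y)$ *stable* if $y\perp\mathfrak gx$ and $h_{x,y}(\xi)>0$ whenever $\xi x\ne0$. This says that $x$ is a nondegenerate local maximum on $Gx$.

**Lemma 1.** *The following are equivalent.*

*(a) $U$ is trap-free.*

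*(b) If $y\perp\mathfrak gx$ and $h_{x,y}\ge0$, then $I$ maximizes $f$.*

*(c) For all $x$ in some dense invariant set, $I$ maximizes $f$ whenever $(x,y)$ is stable.*

*(d) The pairs $(x,y)$ without traps are dense.*

*Proof.* Clearly (b) implies (a), and (a) implies (c). By Sard's theorem, $\langle\cdot,y\rangle$ is a Morse function on $Gx$ for almost every $y$. Hence (c) implies (d).

Suppose (b) fails. After replacing $y$ by $y+\epsilon x$, the point $x$ is a strict local maximum on $Gx$ which is not global. Its stabilizer therefore has a compact neighborhood $N\subset G$ with

$$\max_{\partial N}f<\max_Nf<\max_Gf. \tag{2}$$

These inequalities persist for nearby data, so (d) fails. ∎

The assertions about (1) follow. If $U$ is not trap-free, then (2) holds on an open set of data. A trajectory starting in $N$ above the level $\max_{\partial N}f$ never leaves $N$.

If $U$ is trap-free, then by (b) every nonoptimal equilibrium has an unstable direction. By the center-stable manifold theorem [8], it has a neighborhood in which the points that never leave form a null set. Countably many such neighborhoods cover the nonoptimal equilibria. Every trajectory of an analytic gradient flow on a compact manifold converges [9], so almost every trajectory converges to an optimum.

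The next lemma is the counterpart of Proposition 3.11 of [6]. We refer to its last assertion as *fixing* $z$.

**Lemma 2.** *Invariant subspaces of trap-free representations are trap-free, and so are products of trap-free representations of separate groups. If $U_0\oplus U_1$ is trap-free and $z\in U_0$, then $U_1$ is trap-free for the identity component $K$ of the stabilizer of $z$.*

*Proof.* The first sentence is immediate. Let $x,y\in U_1$ be a stable pair for $K$. The form $\xi\mapsto\langle\xi x,y\rangle$ vanishes when $\xi z=0$, so it equals $-\langle\xi z,w\rangle$ for some $w\in U_0$. Thus $I$ is stationary on $G$ for the data $(z,x)$, $(cz+w,y)$, and

$$h(\xi)=c\|\xi z\|^2+\langle\xi z,\xi w\rangle+\langle\xi x,\xi y\rangle.$$

As a form on the tangent space of the orbit, this is positive definite on the subspace $\xi z=0$. It is therefore positive definite for large $c$. So $I$ is a global maximum on $G$, and hence on $K$, where the contribution of $U_0$ is constant. Apply Lemma 1(c). ∎

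We use the following standard stabilizers of a nonzero vector [10].

- In $\mathbb R^{16}$, the group $Spin(9)$ has stabilizer $Spin(7)$, acting as $\mathbb R\oplus\mathbb R^7\oplus\mathbb R^8$.
- In $\mathbb R^8_0$, the group $Spin(8)$ has stabilizer $Spin(7)$, acting as $\mathbb R\oplus\mathbb R^7$ there and as $\mathbb R^8$ on each of $\mathbb R^8_\pm$.
- In $\mathbb R^8$, the group $Spin(7)$ has stabilizer $G_2$, acting as $\mathbb R\oplus\mathbb R^7$ there and as $\mathbb R^7$ on the vector representation.
- In $\mathbb R^7$, the group $G_2$ has stabilizer $SU(3)$, acting as $\mathbb R\oplus\mathbb C^3$.

In particular, $G_2$ is transitive on orthonormal pairs in $\mathbb R^7$, and $Spin(7)$ is transitive on orthonormal triples in $\mathbb R^8$.

## TWO SOURCES OF TRAPS

Kuiper [11] observed that on a tight submanifold, a height function which vanishes to second order at an extreme point must be constant. We apply this idea to odd functions. The imaginary units are written $\mathbf i,\mathbf j$.

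**Lemma 3.** *Let $U=\bigoplus k_iW_i$ be trap-free, with the $W_i$ nontrivial, irreducible, and inequivalent.*

*(a) If every $k_i\ge2$, then $G$ is transitive on the product of the unit spheres of the $W_i$.*

*(b) The linear forms $\xi\mapsto\operatorname{Im}\operatorname{tr}_{\mathbb C}(\xi|W_i)$ on $\mathfrak g$, taken over those $i$ with $\mathbb K_i=\mathbb C$ and $k_i\ge n_i$, are linearly independent.*

*Proof.* Let $J$ be skew-symmetric and commute with $G$, and suppose $Jx\perp\mathfrak gx$. Then $h_{x,\pm Jx}(\xi)=\pm\langle\xi x,J\xi x\rangle=0$. By Lemma 1(b), the identity both maximizes and minimizes $\langle gx,Jx\rangle$, so this function vanishes. By Wedderburn's theorem the operators $g$ span $\mathcal A=\prod\operatorname{End}_{\mathbb K_i}(W_i)$. We have shown that

$$Jx\perp\mathfrak gx\quad\Longrightarrow\quad Jx\perp\mathcal Ax. \tag{3}$$

For (a), take $a,b\in\bigoplus W_i$, $x=(a,b)$, and $J(a,b)=(b,-a)$. For any skew $\xi$ we have $\langle\xi x,Jx\rangle=2\langle\xi a,b\rangle$. Since $\mathcal A$ contains the Lie algebra $\hat{\mathfrak g}$ of $\hat G$, (3) gives $\mathfrak ga=\hat{\mathfrak g}a$. Thus $Ga$ is open and closed in $\hat Ga$, which is the product of spheres when $a$ has unit components.

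For (b), suppose there is a relation with coefficients $c_i$. Let $x$ consist of a unitary basis of each $W_i$ concerned, and let $J$ be multiplication by $\mathbf ic_i$ on $k_iW_i$. The relation says that $Jx\perp\mathfrak gx$. Since $J\in\mathcal A$, (3) gives $Jx=0$. ∎

The second obstruction comes from a formula which will also be used for sufficiency. Let $X,Y$ be quaternionic $n$ by 2 matrices, and put $P=X^*X$ and $P'=Y^*Y$. For a unit quaternion $q$, the maximum of $\langle gX\bar q,Y\rangle$ over $g\in Sp(n)$ is the sum $\sigma_1+\sigma_2$ of the singular values of $X\bar qY^*$. These are also the singular values of $P^{1/2}\bar qP'^{1/2}$, and so

$$\sigma_1^2+\sigma_2^2=P_{11}P'_{11}+P_{22}P'_{22}+2\langle qP_{12}\bar q,P'_{12}\rangle,\qquad \sigma_1^2\sigma_2^2=\det P\det P',$$

where $\det P=P_{11}P_{22}-|P_{12}|^2$. Write $R_qa=qa\bar q$ for the rotation of $\operatorname{Im}\mathbb H$ defined by $q$. Then

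$$\max_{g\in Sp(n)}\langle gX\bar q,Y\rangle=\sqrt{\alpha+\langle R_qa,b\rangle}, \tag{4}$$

where $a=2\operatorname{Im}P_{12}$, $b=\operatorname{Im}P'_{12}$, and $\alpha$ does not depend on $q$.

For instance, let $u$ be a unit vector and take $X=(u,u\mathbf j)$, $Y=(2u,ue^{\mathbf i\tau}\mathbf j)$, and $q=e^{\mathbf i\theta}$. The value of (4) is $\psi(2\theta-\tau)$, where

$$\psi(t)=\sqrt{5+4\cos t}.$$

**Lemma 4.** *Let $T$ be a torus, and let $T\times\prod S_i$ act on $\bigoplus k_iW_i$, with the $W_i$ inequivalent and $S_i$ acting only on $W_i$. Suppose that for each $i$ either*

- *$(S_i,W_i)=(SU(n_i),\mathbb C^{n_i})$ and $k_i\ge n_i\ge1$, or*
- *$(S_i,W_i)=(Sp(n_i),\mathbb H^{n_i})$ and $k_i\ge2$.*

*Suppose $T$ acts on $W_i$ by complex scalars $e^{\mathbf i\theta_i}$, where $\theta_i$ is a nonzero linear form on its Lie algebra. If the representation is trap-free, the $\theta_i$ are linearly independent.*

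*Proof.* Take a minimal linear relation and discard the summands which it does not involve. At least two remain. By Lemma 3(b) one of them, say $W_1$, is of the second kind.

For $i\ge3$, fix a unitary basis of $W_i$ or a pair $(u,u\mathbf j)$, according to the kind of $W_i$. This imposes $\theta_i=0$. By minimality, $\theta_1$ and $\theta_2$ are nonzero and proportional on the remaining torus. If $W_2$ is of the first kind, also fix all but one vector of a unitary basis. The stabilizer then acts on the remaining complex line by $e^{\mathbf in_2\theta_2}$.

After maximizing over the symplectic factors, we can obtain any of the functions

$$\phi(t)=\psi(t)+c\,\chi(\mu t-\tau),\qquad t=2\theta_1\in\mathbb R.$$

Here $\chi$ is $\cos$ or $\psi$, the number $\mu\ne0$ is fixed, and $c>0$ and $\tau$ are arbitrary. A local maximum of $\phi$ which is not global gives a trap, contrary to Lemma 2. We produce one in every case.

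If $\mu$ is not an integer, take $\tau=0$ and $c$ small. There is a local maximum near $2\pi$ with value below $\phi(0)$. If $1/\mu$ is not an integer, take $c$ large and argue in the same way near $2\pi/\mu$.

Otherwise we may assume $\mu=1$, since $\chi$ is even. For $\tau=\pi$, the function $\phi$ is strictly concave in $\cos t$, and for suitable $c$ it has nondegenerate maxima at $t=\pm\pi/2$. At these two points $\partial\phi/\partial\tau$ has opposite signs. A small change of $\tau$ makes the two maximal values unequal. ∎

## REDUCTION TO THE TABLE

Suppose $V^p=\bigoplus k_iW_i$ is trap-free, with $p\ge2$. Each $k_i$ is a positive multiple of $p$. After passing to a finite cover, $G$ is the product of a torus $T$ and simply connected simple groups.

*Step 1: single constituents.* By Lemma 3(a), $G$ is transitive on the sphere of each $W_i$. The connected linear groups with this property were determined by Montgomery, Samelson, and Borel (see [12, Section 7.13]). They are the groups listed in Theorem 2(b).

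For $SU(n)$ on $k\mathbb C^n$ with $n\ge3$, Lemma 3(b) gives $k<n$. Fixing one vector at a time, we obtain in succession the necessary conditions

$$
\begin{aligned}
&G_2\text{ on }k\mathbb R^7: && k\le3,\\
&Spin(7)\text{ on }k\mathbb R^7\oplus l\mathbb R^8,\ l\ge1: && k+l\le4,\\
&Spin(8)\text{ on }k\mathbb R_0^8\oplus l\mathbb R_+^8\oplus l'\mathbb R_-^8,\ k,l\ge1: && k+l+l'\le5,\\
&Spin(9)\text{ on }k\mathbb R^{16}: && k\le3.
\end{aligned}\tag{5}
$$

Consider next $Sp(n)\times L$ on $k\mathbb H^n$, where $n\ge2$ and $L$ is $U(1)$ or $Sp(1)$. Suppose $k\ge3$. Fixing one vector leaves $Sp(n-1)\times L$ acting on $2\mathbb H^{n-1}\oplus2\operatorname{Im}\mathbb H$. Fixing $\mathbf i\in\operatorname{Im}\mathbb H$ then leaves a circle which acts nontrivially on both $2\mathbb H^{n-1}$ and $\mathbb C\mathbf j$. This contradicts Lemma 4, so $k=2$.

We say that two distinct constituents *share* a simple factor if it acts nontrivially on both.

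*Step 2: a shared factor $S\ne Sp(1)$.* By the list, $S$ is irreducible on both constituents, and the rest of $G$ acts on them by scalars. Suppose they were equivalent as $S$-modules. The modulus of the Hermitian product over the commuting algebra of $S$ would then be a nonconstant invariant on the product of their spheres, contrary to Lemma 3(a).

Thus $S$ occurs in the list with two different modules. This means that $S=Spin(m)$ with $5\le m\le9$, and that the modules are a vector and a spinor representation, up to triality.

For $m=5$ and $m=9$, the Hopf map $v$ from spinors to vectors gives the nonconstant invariant $\langle v(x),w\rangle$. These cases are impossible.

For $m=6$, the space contains $2\mathbb R^6\oplus2\mathbb C^4$. If the image on $\mathbb C^4$ is $SU(4)$, fixing a spinor leaves $SU(3)$ acting on $3\mathbb C^3$, which Step 1 excludes. If the image is $U(4)$, fix two orthonormal vectors of $\mathbb R^6$. This leaves $SU(2)\times SU(2)\times T$ acting on $2\mathbb C^2\oplus2\mathbb C^2$ with equal characters, which Lemma 4 excludes.

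For $m=7$ and $m=8$, recall that all multiplicities are multiples of $p$. By (5), $S$ acts on exactly two constituents, each of multiplicity two. No other factor acts on them, so we have row 5 or row 6.

*Step 3: a shared factor $S=Sp(1)$.* A constituent on which $S$ acts nontrivially is of one of four kinds:

- $\mathbb R^3$;
- $\mathbb C^2$, with image $U(2)$;
- $\mathbb H$, with image $Sp(1)$, which we call *plain*;
- $\mathbb H^n$, with $S$ acting by scalars and a further factor $Sp(n)$, $n\ge1$, which we call *mixed*.

A mixed constituent with $n=1$ has image $SO(4)$, and either of its factors can play the role of $S$.

Let $W$ and $W'$ share $S$. Suppose neither is mixed, and let $d$ of them be of the second kind. The image of $G$ on $W\oplus W'$ has dimension at most $3+d$, while the product of spheres has dimension at least $4+d$. So by Lemma 3(a) we may assume that $W=\mathbb H^n$ is mixed.

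The factor $Sp(n)$ acts trivially on $W'$. For $n\ge2$ this follows from Step 2. For $n=1$, the constituent $W'$ would otherwise be equivalent to $W$.

If $W'$ were $\mathbb R^3$ or $\mathbb C^2$, fixing a vector of $W'$ would leave a circle acting nontrivially on $2W$ and on a plane in the second copy of $W'$. Lemma 4 excludes this. Hence $W'$ is plain or mixed.

The multiplicity of $W$ is two. For $n\ge2$ this was shown in Step 1. If $n=1$ and there are three copies, fix $1,\mathbf i\in W$. The remaining diagonal circle acts with weight two on $\mathbb C\mathbf j\subset W$ and with weight one on $W'$, contrary to Lemma 4.

We next show that no constituent $W$ shares factors of this type with two others, $W'$ and $W''$. We may take $W$ mixed, since if it is plain then all three share one factor and one of them is mixed. There are three cases.

- Both $W'$ and $W''$ are plain. Being inequivalent, they belong to the two different factors of $W=\mathbb R^4$. A group of dimension 6 would then be transitive on $(S^3)^3$, which is impossible.
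- The constituents $W'$ and $W''$ share a factor which acts trivially on $W$. Then all three are mixed with $n=1$, and the action has the form $(ax\bar b,\,by\bar c,\,cz\bar a)$. The invariant $\operatorname{Re}(xyz)$ contradicts Lemma 3(a).
- In the remaining case, fix $(u,u\mathbf i)$ in $2W$. This leaves a single circle acting nontrivially on both $W'$ and $W''$. At least one of these is mixed, and they no longer share a simple factor. This contradicts Lemma 4.

Thus a shared factor $Sp(1)$ leads to row 8 or row 9.

*Step 4: the torus.* The constituents are now divided into single ones and the pairs of rows 5, 6, 8, 9. Each simple factor acts on at most one of these classes. The torus acts nontrivially only on single constituents with image $U(n)$ or $Sp(n)U(1)$.

On $k\mathbb C^n$ with $k<n$ its action is immaterial, because $SU(n)$ has the same orbits there as $U(n)$. On the others its characters are independent by Lemma 4, so $T$ maps onto the product of their circles. Hence $G$ has the same orbits as the product of its images on the classes.

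Finally, $SU(n)$ on $k\mathbb C^n$ with $k<n$, $G_2$ on $2\mathbb R^7$, and $Spin(7)$ on $k\mathbb R^8$ with $k\le3$ have the orbits of $U(n)$, $SO(7)$, and $SO(8)$ respectively. Every class therefore has the orbits of an entry in the table. This proves necessity in Theorem 1.

## THE CLASSICAL AND QUATERNIONIC PROBLEMS

By Lemma 2 it remains to prove that each row is trap-free.

**Theorem 3.** *Rows 1 and 6–9 are trap-free.*

*Proof. Row 1.* We may take $k\ge n$. For $SO(n)$, Theorem 3 of [1] shows that $\operatorname{tr}M^Tg$ has just one local maximum when $M$ has distinct nonzero singular values. Lemma 1(d) then applies.

For $U(n)$ and $Sp(n)$, write $f(g)=\operatorname{Re}\operatorname{tr}M^*g$. If $I$ is a local maximum, then $M$ is Hermitian. The second-order condition for $\xi=u\mathbf iu^*$ gives $u^*Mu\ge0$ for all $u$. Hence $f(g)\le\operatorname{tr}M=f(I)$.

*Rows 7–9.* By Lemma 1(d) we may use generic data. Let $\phi(q)$ be the maximum of $f$ over the factors other than the last. Generically $X\bar qY^*$ has the same range as $X$ for every $q$. This holds for $n\ge2$ when $X$ and $Y$ have rank two, and for $n=1$ when $|x_1||y_1|\ne|x_2||y_2|$.

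The radicand in (4) is then positive. By the polar decomposition the maximizing configuration $gX\bar q$ is unique, and so it depends continuously on $q$. At a local maximum of $f$, row 1 shows that $f=\phi(q)$, and this continuity shows that $q$ is a local maximum of $\phi$. It suffices to prove that the local maxima of $\phi$ are global.

In row 7, $\phi$ is an increasing function of $\langle R_qa,b\rangle$, and row 1 applies.

In row 8,

$$\phi(q)=\sqrt{\alpha+\langle R_qa,b\rangle}+\langle q,c\rangle.$$

The symmetric operator $q\mapsto\bar bqa$ has eigenvalues $\pm|a||b|$, each on a plane. Decomposing accordingly, we have $\langle R_qa,b\rangle=|a||b|(|q_+|^2-|q_-|^2)$, and generically $c_\pm\ne0$. Rotating within the two planes shows that every local maximum lies on the arc

$$q=\sqrt s\,\frac{c_+}{|c_+|}+\sqrt{1-s}\,\frac{c_-}{|c_-|},\qquad0\le s\le1.$$

Along this arc $\phi$ is concave in $s$, so every local maximum is global.

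In row 9 we must maximize

$$\phi(R)=\sqrt{\alpha+\langle Ra,b\rangle}+\sqrt{\alpha'+\langle Ra',b'\rangle}$$

over $SO(3)$, where $a,a'$ are independent and so are $b,b'$. Move a given local maximum to $R=I$. Let $\lambda,\lambda'>0$ be the derivatives of the two square roots there, and put $B=\lambda ba^T+\lambda'b'a'^T$. By concavity,

$$\phi(R)\le\phi(I)+\operatorname{tr}B^T(R-I).$$

Stationarity makes $B$ symmetric, so the pairs $a,a'$ and $b,b'$ span the same plane. Let $u,w$ be any orthonormal basis of this plane. Under rotation about $w$ both radicands are stationary, and the second derivative of $\phi$ is $w^TBw-\operatorname{tr}B=-u^TBu$. Hence $B$ is positive semidefinite, and $\phi(R)\le\phi(I)$.

*Row 6.* We use the reduction to the fixed space of a principal stabilizer [13]. The preimage $N$ of $SO(4)\times SO(4)$ in $Spin(8)$ is covered by $Sp(1)^4$, and

$$\mathbb R^8_0=\mathbb H_{12}\oplus\mathbb H_{34},\qquad\mathbb R^8_+=\mathbb H_{13}\oplus\mathbb H_{24},$$

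where the subscripts name the factors which act. Two generic vectors leave $Spin(6)=SU(4)$, and two generic spinors then leave a factor $SU(2)$ of $Spin(4)$. So the principal stabilizer may be taken to be the fourth factor $L$.

An element normalizing $L$ preserves $\mathbb H_{34}$. It also preserves the orientation of that space, since otherwise it would exchange the third and fourth factors. The normalizer of $L$ is therefore $N$.

Let $x,y$ lie on principal orbits, let $I$ be a local maximum, and arrange that $x$ has stabilizer $L$. A principal stabilizer fixes the normal space of the orbit, so $y$ has stabilizer $L$ too. If $g$ is a global maximum, the same argument shows that $gx$ and $y$ have the same stabilizer, and thus $g\in N$.

Now $x,y\in2\mathbb H_{12}\oplus2\mathbb H_{13}$, on which $N$ acts as in row 9 with $n=m=1$. Hence $f(I)=f(g)$, and Lemma 1(d) applies. ∎

## FOUR POINTS UNDER Spin(7)

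From now on we write the data as matrices $X,Y$ with $p$ columns. Two remarks apply to this section and the next. First, $f$ is unchanged by the substitution

$$(X,Y)\mapsto(XA,\,YA^{-T}),\qquad A\in GL(p,\mathbb R).$$

Second, call $X$ *regular* if its stabilizer is finite. If $X$ is regular, the $Y$ for which $(X,Y)$ is stable form a convex set containing $X$. All such $Y$ are regular, because $\xi Y=0$ implies $h_{X,Y}(\xi)=0$.

**Theorem 4.** *The representation of $Spin(7)$ on $4\mathbb R^8$ is trap-free, and so is that of $G_2$ on $3\mathbb R^7$.*

*Proof.* The second assertion follows from the first by fixing a vector.

Identify $\mathbb R^8$ with $\mathbb C^4$, with Kähler form $\omega$. The group $Spin(7)$ is the stabilizer of the Cayley form [10, 14]

$$\Phi=\tfrac12\,\omega\wedge\omega+\operatorname{Re}(dz_1\wedge dz_2\wedge dz_3\wedge dz_4).$$

For an orthonormal triple, $\Phi(x_1,x_2,x_3,\cdot)=\langle w,\cdot\rangle$, where $w$ is a unit vector. The stabilizer $SU(2)$ of the triple fixes $w$ and is simply transitive on the unit sphere orthogonal to $x_1,x_2,x_3,w$. Consequently the orbits of orthonormal 4-frames are the level sets of $\Phi$, and such a frame is regular exactly when $\Phi\ne\pm1$.

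We verify Lemma 1(c). By the preceding remarks, a generic $X$ may be taken to be a unitary matrix with determinant $e^{\mathbf i\theta}$, where $0<\theta<\pi$. The form $\omega$ vanishes on the real span of its columns, so the gradient of $\Phi$ at $X$ is $e^{-\mathbf i\theta}X$. The normal space of the orbit has dimension $32-21=11$. It therefore consists of the matrices $X(S+\mathbf i\lambda I)$, with $S$ real symmetric and $\lambda$ real. Using $A\in SO(4)$, we may assume that

$$y_j=(s_j+\mathbf i\lambda)x_j,\qquad j=1,\dots,4.$$

Let $(X,Y)$ be stable. Then $(1-t)X+tY$ is regular for $0\le t\le1$, and in particular none of its columns vanishes. If $\lambda=0$, all $s_j$ are positive, and $I$ is clearly a global maximum.

Suppose $\lambda\ne0$. The normalized columns along the segment are $e^{\mathbf i\varphi_j(t)}x_j$, where $\varphi_j$ is continuous, vanishes at $t=0$, and has the sign of $\lambda$ for $t>0$. On this frame $\Phi=\cos(\theta+\sum\varphi_j(t))$. Regularity forces $\theta+\sum\varphi_j(t)$ to remain in $(0,\pi)$.

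Put $\alpha_j=|\varphi_j(1)|$, and let $\hat Y$ be $Y$ with its columns normalized. We have

$$\|y_j\|=\frac{|\lambda|}{\sin\alpha_j},\qquad\sum\alpha_j=\bigl|\arccos\Phi(\hat Y)-\theta\bigr|<\pi. \tag{6}$$

Given $g$, let $\beta_j\in[0,\pi]$ be the angle between $gx_j$ and $y_j$. With three unit vectors held fixed, $\Phi$ has the form $\langle w,\cdot\rangle$ with $\|w\|\le1$. Hence $\arccos\Phi$ is 1-Lipschitz on the sphere in each argument. Replacing the $gx_j$ by the columns of $\hat Y$ one at a time, and using $\Phi(gX)=\cos\theta$, we obtain $\sum\beta_j\ge\sum\alpha_j$. Choose $0\le\beta'_j\le\beta_j$ with $\sum\beta_j'=\sum\alpha_j$.

Let $E(\alpha,\beta)=(\cos\alpha-\cos\beta)/\sin\alpha$. The following identity, a form of Wolstenholme's inequality, is checked by expanding the square:

$$E(\alpha_1,\beta_1)+E(\alpha_2,\beta_2)-E(\alpha_1+\alpha_2,\beta_1+\beta_2)=\frac{\bigl|e^{\mathbf i\beta_1}\sin\alpha_2+e^{-\mathbf i\beta_2}\sin\alpha_1-\sin(\alpha_1+\alpha_2)\bigr|^2}{2\sin\alpha_1\sin\alpha_2\sin(\alpha_1+\alpha_2)}.$$

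Thus $E$ is subadditive as long as the first arguments are positive with sum below $\pi$. By (6),

$$f(I)-f(g)=|\lambda|\sum E(\alpha_j,\beta_j)\ge|\lambda|\sum E(\alpha_j,\beta'_j)\ge|\lambda|\,E\Bigl(\sum\alpha_j,\sum\beta'_j\Bigr)=0.\qquad∎$$

## THREE POINTS UNDER Spin(9)

In the last case we bound $f$ from above by a linear function on $SO(9)$ which touches it at the identity. A continuity argument shows that the bound is maximal there.

**Theorem 5.** *The representation of $Spin(9)$ on $3\mathbb R^{16}$ is trap-free, and so is that of $Spin(7)$ on $2\mathbb R^7\oplus2\mathbb R^8$.*

*Proof.* Again the second assertion follows from the first by fixing a vector.

Clifford multiplication [10] assigns to $w\in\mathbb R^9$, linearly, a symmetric operator $\gamma(w)$ on $\mathbb R^{16}$ such that

$$\gamma(w)^2=\|w\|^2I,\qquad g\gamma(w)g^{-1}=\gamma(R_gw),$$

where $R_g\in SO(9)$ is the rotation covered by $g$. The Hopf map $v$ is defined by $\langle v(x),w\rangle=\langle\gamma(w)x,x\rangle$. It satisfies $\|v(x)\|=\|x\|^2$ and $\gamma(v(x))x=\|x\|^2x$.

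*Regular triples.* A generic triple is regular, since its successive stabilizers are $Spin(7)$, $SU(3)$, and the trivial group. A regular triple has rank three, since $36>32$.

Moreover, for a regular triple the vectors $v(x_1),v(x_2),v(x_3)$ are independent. Indeed, suppose they lie in a plane with orthonormal basis $w,w'$. Let $L\cong\mathbb R^8$ be the fixed space of $\gamma(w)$. The fixed space of $\gamma(w\cos2t+w'\sin2t)$ is $(\cos t+\sin t\,\gamma(w'))L$, so

$$x_a=(\cos t_a+\sin t_a\,\gamma(w'))z_a,\qquad z_a\in L.$$

The subgroup $Spin(7)$ which fixes $w$ and $w'$ has dimension 21, while its orbit through $(z_1,z_2,z_3)$ has dimension at most $7+6+5=18$. Hence the triple is not regular.

*The normal space.* Define

$$D(x,y)=\|x\|^2\|y\|^2-\langle v(x),v(y)\rangle=\bigl\langle(\|x\|^2-\gamma(v(x)))y,\,y\bigr\rangle.$$

This function is symmetric and is unchanged by $y\mapsto y+tx$. It is therefore invariant under $SL(2)$ acting on the pair, and so is a quadratic form in $x\wedge y$. Thus there is a symmetric 3 by 3 matrix $C(X)$ with

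$$D(Xa,Xb)=(a\times b)^TC(X)(a\times b),\qquad C(XA)=(\det A)^2A^{-1}C(X)A^{-T}. \tag{7}$$

Its diagonal entries are $D(x_2,x_3)$, $D(x_3,x_1)$, and $D(x_1,x_2)$.

We claim that the image of $X\mapsto(X^TX,C(X))$ has interior in the space of pairs of symmetric matrices. Under $Spin(3)\times Spin(6)$ we have $\mathbb R^{16}=\mathbb C^2\otimes\mathbb C^4$, with $\gamma(\mathbb R^3)$ acting on $\mathbb C^2$ by the Pauli matrices. Take $x_a=\zeta_a\otimes e_a$, with the $\zeta_a$ unit vectors. Then $X^TX=I$, and the $v(x_a)$ are arbitrary unit vectors of $\mathbb R^3$.

The sign of any one $x_a$ can be changed by an element of $SU(4)$, so $C(X)$ is diagonal by (7). Its entries $1-\langle v(x_a),v(x_b)\rangle$ fill a set with interior in $\mathbb R^3$. Applying (7), first with $A$ orthogonal and then with $A$ positive definite, proves the claim.

It follows that for $X$ in a dense invariant set, $X$ is regular and these twelve invariants have independent gradients. We fix such an $X$ and verify Lemma 1(c). The normal space has dimension $48-36=12$. It is therefore parametrized linearly by pairs $(\Lambda,\Gamma)$ of symmetric matrices through

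$$Y=\nabla F(X),\qquad F(X)=\tfrac12\operatorname{tr}\Lambda X^TX+\tfrac12\operatorname{tr}\Gamma C(X).$$

Let $\Omega$ be the set of pairs for which $(X,Y)$ is stable. It is open and convex, it contains $(I,0)$, and $Y$ is regular throughout it.

*An upper bound.* Say that $A\in GL(3,\mathbb R)$ is *adapted* to $(\Lambda,\Gamma)$ if $A^{-1}\Lambda A^{-T}$ and $A^T\Gamma A$ are diagonal and $XA$ has unit columns. Given a pair in $\Omega$ and an adapted $A$, let $x_a,y_a$ now denote the columns of $XA$ and $YA^{-T}$, and put $n_a=v(x_a)$.

By (7), in the new variables $F$ is a linear combination of the $\|x_a\|^2$ and the $D(x_a,x_b)$, and $y_a$ is its gradient with respect to $x_a$. Hence

$$y_a=s_ax_a+\gamma(u_a)x_a$$

for some $s_a\in\mathbb R$ and $u_a\perp n_a$. Since $\gamma(u_a)$ anticommutes with $\gamma(n_a)$, the projection of $y_a$ on the fixed space of $\gamma(n_a)$ is $s_ax_a$. Therefore

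$$s_a=\langle x_a,y_a\rangle,\qquad2s_a^2=\|y_a\|^2+\langle n_a,v(y_a)\rangle. \tag{8}$$

The unit vector $gx_a$ lies in the fixed space of $\gamma(R_gn_a)$. Projecting $y_a$ on that space gives

$$\langle gx_a,y_a\rangle^2\le\tfrac12\bigl(\|y_a\|^2+\langle R_gn_a,v(y_a)\rangle\bigr)=s_a^2+\tfrac12\langle(R_g-I)n_a,v(y_a)\rangle.$$

Suppose all $s_a$ are positive. Using $z\le(s_a^2+z^2)/(2s_a)$ and summing, we obtain

$$f(g)\le f(I)+\tfrac14\operatorname{tr}B^T(R_g-I),\qquad B=\sum_{a=1}^3\frac{v(y_a)\,n_a^T}{s_a}. \tag{9}$$

Equality holds at $g=I$, where $f$ is stationary, so $B$ is symmetric. Both triples are regular, so $B$ has rank exactly three.

Call a pair in $\Omega$ *good* if it has an adapted $A$ for which all $s_a$ are positive and $B$ is positive semidefinite. For a good pair, (9) shows that $I$ is a global maximum. It remains to prove that every pair in $\Omega$ is good.

*The good pairs are closed in $\Omega$.* By (8), the inequality $\operatorname{tr}B\ge0$ reads

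$$\sum\frac{\|y_a\|^2}{s_a}\le2\sum s_a=2f(I).$$

Thus

$$\|y_a\|^2\le2s_af(I)\le2f(I)^2. \tag{10}$$

Along a sequence of good pairs converging in $\Omega$, both $XA$ and $YA^{-T}$ are therefore bounded. Since $X$ and the limiting $Y$ have rank three, $A$ and $A^{-1}$ are bounded. A subsequence converges to a matrix adapted to the limiting pair. In the limit $y_a\ne0$, so $s_a>0$ by (10), and $B$ is positive semidefinite.

*Every pair near a good pair is good, provided $\Lambda\Gamma$ has distinct eigenvalues.* An adapted $A$ diagonalizes $\Lambda\Gamma$, so these eigenvalues are real. Nearby pairs have nearby eigenvector matrices $A$, normalized so that $XA$ has unit columns.

For such an $A$, the symmetric matrices $A^{-1}\Lambda A^{-T}$ and $A^T\Gamma A$ have a diagonal product. They therefore commute with each other and with this product, whose entries are distinct. So they are diagonal, and $A$ is adapted. The $s_a$ remain positive, and $B$, being symmetric of constant rank, remains positive semidefinite.

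*The remaining pairs have codimension at least two.* Let $\Sigma$ be the semialgebraic set of pairs which have an adapted matrix and for which $\Lambda\Gamma$ has a repeated eigenvalue. It is swept out by $GL(3,\mathbb R)$ from the five-dimensional set of diagonal pairs with $\Lambda_{11}\Gamma_{11}=\Lambda_{22}\Gamma_{22}$. The three-dimensional group of diagonal matrices preserves this set.

Where $\Lambda_{11}\Lambda_{22}\ne0$, the leading 2 by 2 block of $\Gamma$ is a multiple of the inverse of that of $\Lambda$. The pair is then also fixed by a one-parameter orthogonal or pseudo-orthogonal group. This part of $\Sigma$ has dimension at most $9+5-4=10$. The diagonal pairs of the set with $\Lambda_{11}\Lambda_{22}=0$ form a set of dimension four, and they contribute at most $9+4-3=10$.

Hence $\Omega\setminus\overline\Sigma$ is connected and dense in $\Omega$, and the good pairs form an open and closed subset of it. This subset contains $(I,\epsilon\operatorname{diag}(1,2,3))$ for small $\epsilon>0$. To see this, take $A$ diagonal. At $\epsilon=0$ we have $y_a=s_ax_a$ with $s_a>0$, and $B=\sum s_an_an_a^T$. Both positivity conditions persist for small $\epsilon$, since $B$ has constant rank.

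All of $\Omega\setminus\overline\Sigma$ is therefore good, and by closedness so is all of $\Omega$. ∎

Theorems 3, 4, and 5, together with Lemma 2, cover every row of the table. This completes the proof of Theorem 1.

Theorem 2(b) follows from these theorems and Step 1, since $SU(n)$ and $U(n)$ have the same orbits on fewer than $n$ points. If $p\ge5$, Steps 1–3 leave only single constituents with image $SO(n)$, $U(n)$, $SU(n)$, or $Sp(n)$, and Step 4 shows that the orbits are those of $\hat G$. Conversely, $\hat G$ is trap-free by row 1. Finally, when $p\ge\dim V$, the orbit of a $p$-tuple containing a basis determines the image of the group. This proves Theorem 2(a).
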